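\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sZ}{\mathbb{Z}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dimB}{\dim_{\mathrm{B}}}
\newcommand{\dimLV}{\dim_{\mathrm{LV}}}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\title{The Least Volume Dimension: A Sharp Embedding Theorem\\ for Continuous Encoders and Lipschitz Decoders}
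\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Least Volume autoencoder seeks the fewest latent coordinates that allow a continuous encoder and a Lipschitz decoder to reconstruct a dataset exactly. We determine how many coordinates this can take. Every compact metric space of topological dimension $k$ and upper box dimension $s$ embeds in $\sR^m$ with Lipschitz inverse as soon as $m>k+s$. More generally, for $m\ge 2k+1$ the decoder can have any order of smoothness $\alpha<(m-k)/s$. Both thresholds are sharp, endpoints included, for every $k\ge1$ and $s\ge k$. The extremal dataset is a topological $k$-ball in Hilbert space that is smooth away from one point. For non-integer $s$, such a ball attains the dimension bound in a Euclidean space. Since $m>s$ suffices when the encoder may be discontinuous, continuity costs exactly $k$ latent dimensions in the worst case. In particular, the dimension selected by Least Volume can exceed both the embedding dimension and the box dimension. Below the threshold, we find the optimal exponent at which the reconstruction error decays as the latent set is allowed to grow.
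\end{abstract}

\section{Introduction}
\label{sec:introduction}

The width of an autoencoder's bottleneck ought to be dictated by the data. \emph{Least Volume} (LV), introduced by \citet{chenfuge2024} and developed by \citet{chen2024lva}, turns this wish into an optimization problem. Subject to exact reconstruction, LV minimizes first the number of latent coordinates that vary, and then the product of their standard deviations. The encoder only has to be continuous. The decoder has to be Lipschitz, because otherwise the latent set could be shrunk at no cost. The intended outcome is the \emph{embedding dimension} of the dataset, the least $m$ for which it is homeomorphic to a subset of $\sR^m$.

But which dimension does this problem really select? The Lipschitz constraint is metric, so the answer need not be topological. We give it a name.

\begin{definition}[Least Volume Dimension]
\label{def:lvdim}
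A \emph{dataset} is a nonempty compact subset $\gX$ of a Banach space $X$. An \emph{exact autoencoder} of latent dimension $m$ is a pair of continuous maps $e:\gX\to\sR^m$ and $g:\sR^m\to X$ with $g(e(x))=x$ for all $x\in\gX$. The \emph{Least Volume dimension} $\dimLV\gX$ is the least $m$ for which there is an exact autoencoder with $g$ Lipschitz.
\end{definition}

Write $k$ for the topological dimension of $\gX$ and $s\ge k$ for its upper box dimension. Three known theorems come close to Definition~\ref{def:lvdim}. If $m>2k$, there is an exact autoencoder, but its decoder is merely continuous (Menger--N\"obeling; see \citealp{hurewicz1941}). If $m>2s$ and $X$ is a Hilbert space, the encoder can be linear, but the decoder is then only H\"older \citep{mane1981,foias1996,hunt1999}. If $m>s$, there is a Lipschitz decoder, but the encoder may be discontinuous \citep{balka2024}. None of them supplies the pair that LV asks for. We show that the threshold for this pair is
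\[
m>k+s .
\]
Our contributions are as follows.

\begin{enumerate}
\item We prove that every compact metric space with finite $s$ has an embedding $e$ into $\sR^m$ satisfying $d(x,y)\le C\|e(x)-e(y)\|^\alpha$, whenever $m\ge2k+1$ and $\alpha<(m-k)/s$. Such embeddings are dense among all continuous encoders (Theorem~\ref{thm:main}). Hence every dataset satisfies
\[
\dimLV\gX\le k+\lfloor s\rfloor+1,
\]
and additional coordinates buy smoother decoders (Corollary~\ref{cor:decoder}). No manifold, doubling or ambient dimension hypothesis is needed.

\item We prove that this is best possible. For every integer $k\ge1$ and real $s\ge k$, one topological $k$-ball in Hilbert space has box dimension $s$ and admits no decoder of smoothness $\alpha\ge(m-k)/s$, for any $m$ (Theorem~\ref{thm:sharp}). Its Least Volume dimension is exactly $k+\lfloor s\rfloor+1$. For non-integer $s$ the same value occurs in Euclidean spaces (Corollary~\ref{cor:worst}).

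\item We deduce that LV need not return the embedding dimension under the manifold hypothesis of \citet{chen2024lva}, even when the box dimension is no obstacle. For example, there is a disc in $\sR^6$ whose intrinsic, embedding and box dimensions all equal $2$, and which needs at least $4$ latent coordinates.

\item For $2k+1\le m<k+s$, we determine the trade-off between error and latent size for Hilbert space data. With a $1$-Lipschitz decoder and codes in $[0,R]^m$, the best exponent $p$ for which a uniform error of $R^{-p+o(1)}$ can be guaranteed is $p=(m-k)/(k+s-m)$ (Theorem~\ref{thm:rate}).
\end{enumerate}

\paragraph{Outline}
Section~\ref{sec:problem} links Definition~\ref{def:lvdim} to the LV problem, explains the threshold informally, and collects two probabilistic tools. Section~\ref{sec:theory} builds the encoder for Euclidean datasets. Section~\ref{sec:general} extends it to metric spaces and smooth decoders. Section~\ref{sec:sharp} constructs the extremal balls. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists the findings and their limitations.

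\section{The Least Volume Dimension}
\label{sec:problem}

We first recall the two dimensions involved.

\begin{definition}[Topological and Box Dimensions]
Let $\gX$ be a compact metric space. Its \emph{topological dimension} $\dim\gX$ is the least $k$ with the following property: for every finite open cover $\{W_v\}$ there is an open cover $\{W'_v\}$ with $W'_v\subseteq W_v$ in which no point belongs to more than $k+1$ sets \citep[\S1.6]{engelking1978}. Let $N(A,r)$ be the least number of sets of diameter at most $r$ that cover $A$. The (upper) \emph{box dimension} of $\gX$ is
\[
\dimB\gX=\limsup_{r\to0}\frac{\log N(\gX,r)}{\log(1/r)} .
\]
\end{definition}

One always has $\dim\gX\le\dimB\gX$ \citep[Chapter~VII]{hurewicz1941}. \citet{chen2024lva} assume that $\gX$ is a countable union of embedded submanifolds. In that case the sum theorem of dimension theory shows that $\dim\gX$ is their \emph{intrinsic dimension}, the largest dimension of a piece.

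\paragraph{Nomenclature}
We write $I=[0,1]$ and $Q(w,\rho)=\{z:\|z-w\|_\infty\le\rho\}$. For maps, $\|\cdot\|_\infty$ also takes the supremum over the domain. Covers are finite indexed families of nonempty open sets. If $\ell<\alpha\le\ell+1$ with $\ell\ge0$ an integer, a map is of class $\Lip(\alpha)$ when it is $\ell$ times differentiable and its $\ell$th derivative is $(\alpha-\ell)$-H\"older on bounded sets. Thus $\Lip(1)$ means Lipschitz on bounded sets.

\subsection{Which Dimension Does Least Volume Select?}

\begin{proposition}
\label{prop:lv}
Let $\gX$ be the support of the data distribution, let $K>0$, and let $n\ge\dimLV\gX$. Consider all continuous $e:\gX\to\sR^n$ and $K$-Lipschitz $g:\sR^n\to X$ with $\E\|g(e(x))-x\|=0$. The least possible number of coordinates of $e$ with positive standard deviation is $\dimLV\gX$. This number is at least the embedding dimension of $\gX$, and at least $\dimB\gX$.
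\end{proposition}

\begin{proof}
A continuous function that vanishes almost surely vanishes on the support. So such a pair is an exact autoencoder, and its coordinates of zero deviation are constant. Deleting them from $e$ and freezing them in $g$ leaves an exact autoencoder with a Lipschitz decoder. Conversely, an autoencoder realizing $\dimLV\gX$ can be rescaled to make $g$ $K$-Lipschitz and padded with zero coordinates. For the last statement, $e$ is a continuous injection of a compact space, and $\gX$ is a Lipschitz image of a bounded subset of $\sR^m$ with $m=\dimLV\gX$.
\end{proof}

\paragraph{Intuition}
At resolution $r$ the dataset has about $r^{-s}$ distinguishable pieces, and a Lipschitz decoder can distinguish about $r^{-m}$ cells of a unit latent cube. A discontinuous encoder only needs one cell per piece. A continuous encoder must also join neighboring pieces by arcs, fill triangles of arcs by membranes, and so on up to dimension $k$. If the pieces cannot be arranged so that neighbors stay close, a typical membrane has unit size and occupies $r^{-k}$ cells. This suggests the condition $r^{-s-k}\ll r^{-m}$.

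At a single resolution, this count underlies the thick embeddings of \citet{kolmogorov1967} and \citet{gromov2012}. An exact autoencoder has to meet it at all resolutions simultaneously. Each refinement may therefore move the codes only by a fraction of the separation already achieved. Meanwhile, box dimension allows nearly all the pieces at one resolution to crowd into a single piece at the previous one. Section~\ref{sec:theory} deals with these two difficulties in turn.

\subsection{Two Probabilistic Tools}

The same two facts drive the upper and the lower bound. The first is the local lemma of \citet{erdos1975}, in a slightly weakened form of \citet[Corollary~5.1.2]{alon2016}.

\begin{lemma}[Lov\'asz Local Lemma]
\label{lem:lll}
Consider finitely many events, each determined by a set of variables from a common independent family. Suppose that each event shares variables with at most $d$ of the events, itself included, and has probability at most $1/(3d)$. Then with positive probability none of them occurs.
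\end{lemma}

\begin{lemma}[Random Simplices]
\label{lem:simplex}
For integers $p>k\ge0$ there is $C_0=C_0(p,k)\ge1$ with the following property. Let $i\le k$, let $z_0,\dots,z_i\in\sR^p$ satisfy $\|z_u-z_v\|_\infty\le1$, and let $\xi_0,\dots,\xi_i$ be independent and uniform in $I^p$. Then the convex hull of the points $z_v+\xi_v$ meets any given cube $Q(w,\delta)$ with probability at most $C_0\delta^{p-k}$.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. The set of barycentric weights has a $\delta$-net in the $\ell_1$ norm with $O_k(\delta^{-k})$ elements. The points $z_v+\xi_v$ are within $\ell_\infty$ distance $2$ of each other. So if the hull meets $Q(w,\delta)$, then $\sum_v t_v(z_v+\xi_v)\in Q(w,3\delta)$ for some $t$ in the net. Fix $t$, choose $v$ with $t_v\ge1/(k+1)$, and condition on the other variables. Then $\xi_v$ must lie in a cube of side $6(k+1)\delta$, which has probability $O_{p,k}(\delta^p)$. Sum over the net.
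\end{proof}

\section{Theoretical Analysis of the Encoder}
\label{sec:theory}

Throughout this section $(\gX,d)$ is a compact metric space with $\dim\gX\le k$, and $m\ge2k+1$. An \emph{encoder} is any continuous map $\gX\to\sR^m$.

\begin{definition}[Overlap, Load and Thickness]
A cover $\gU$ has \emph{overlap} $\Delta$ if each member meets at most $\Delta$ members, itself included. For an encoder $e$, $\load(e,\gU)$ is the largest number of members of $\gU$ that meet a set of the form $e^{-1}(Q(w,1))$. The encoder is \emph{$\rho$-thick for $\gU$} if any $x,y$ with $\|e(x)-e(y)\|_\infty\le\rho$ lie in a common member of $\gU$.
\end{definition}

\subsection{Snapping an Encoder to the Latent Lattice}
\label{sec:snap}

Let $\gU$ have overlap $\Delta$ and let $\load(e,\gU)\le M$. Call $v=(U_v,z_v)\in\gU\times\sZ^m$ a \emph{vertex} if the open set
\[
W_v=\{x\in U_v:\|e(x)-z_v\|_\infty<1\}
\]
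is nonempty. These finitely many sets cover $\gX$. Because $\dim\gX\le k$, there is a continuous partition of unity $\{\varphi_v\}$ such that $\varphi_v$ vanishes outside $W_v$ and each set $\sigma(x)=\{v:\varphi_v(x)>0\}$ has at most $k+1$ elements. This is our only use of the topological dimension, and it requires no modulus of continuity.

Call the sets $\sigma(x)$ \emph{simplices}. Given displacements $\xi_v\in I^m$, define
\[
e_\xi(x)=\sum_v\varphi_v(x)\,(z_v+\xi_v),\qquad [\sigma]=\operatorname{conv}\{z_v+\xi_v:v\in\sigma\}.
\]
The following properties hold for every choice of $\xi$.
\begin{enumerate}[label=(S\arabic*)]
\item $\|e_\xi-e\|_\infty\le2$, and $e_\xi(x)\in[\sigma(x)]$.
\item At most $M$ vertices have the same lattice point $z_v$.
\item If $u,v\in\sigma(x)$, then $x\in U_u\cap U_v$ and $\|z_u-z_v\|_\infty\le1$. Hence each vertex lies in at most $2^{3^m\Delta}$ simplices, and $[\sigma]\subseteq Q(z_v,2)$ for every $v\in\sigma$.
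\end{enumerate}

\subsection{How Much Thickness Can a Bounded Perturbation Produce?}

Following \citet{gromov2012}, we perturb twice: at random to spread the simplices out, and then generically to pull them apart. The constants must depend only on the load, and not on the total size of $\gU$ or of the latent set.

\begin{lemma}[Spreading]
\label{lem:spread}
Let $\beta>1/(m-k)$. There are $c_1\in(0,\frac12]$ and an integer $M_0$, depending only on $m,k,\Delta,\beta$, such that the following holds. If $\gU$ has overlap $\Delta$ and $\load(e,\gU)\le M$, then some encoder $e'$ satisfies
\[
\|e'-e\|_\infty\le2\quad\text{and}\quad\load(e'/\delta,\gU)\le M_0,\qquad\text{where }\delta=c_1M^{-\beta}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=m-k-1/\beta>0$ and fix an integer $q$ with $\gamma q\ge m+1$. Let the $\xi_v$ be independent and uniform in $I^m$. For $w\in\delta\sZ^m$, let $A_w$ be the event that there are $q$ pairwise vertex-disjoint simplices $\sigma$ with $[\sigma]\cap Q(w,2\delta)\ne\emptyset$.

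Since $2\delta\le1$, (S3) shows that such a simplex has $z_v\in Q(w,3)$ for all its vertices. By (S2) and (S3) there are $O_{m,\Delta}(M)$ candidates. Vertex-disjoint simplices have independent hulls. So Lemma~\ref{lem:simplex} and the inequality $M\le\delta^{-1/\beta}$ give
\[
\sP(A_w)\le(CM\delta^{m-k})^q\le C^q\delta^{\gamma q}\le C^q\delta^{m+1},
\]
where $C=C(m,k,\Delta)\ge1$. Only finitely many $A_w$ are nonempty. Each is determined by the $\xi_v$ with $z_v\in Q(w,3)$, so it shares variables with at most $(13/\delta)^m$ of the events. Take $c_1=(3\cdot13^mC^q)^{-1}$. As $\delta\le c_1$, Lemma~\ref{lem:lll} provides a $\xi$ for which no $A_w$ occurs. Let $e'=e_\xi$.

Every cube $Q(w',\delta)$ lies in some $Q(w,2\delta)$ with $w\in\delta\sZ^m$. Take a maximal vertex-disjoint family of simplices whose hulls meet $Q(w,2\delta)$. It has fewer than $q$ members, so the set $T$ of their vertices has at most $q(k+1)$ elements. If $e'(x)\in Q(w,2\delta)$, then $\sigma(x)$ meets $T$ by maximality, so $x\in U_v$ for some $v\in T$. Therefore the preimage of the cube meets at most $M_0=\lceil\Delta\rceil q(k+1)$ members of $\gU$.
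\end{proof}

\begin{lemma}[Separating]
\label{lem:separate}
There is $c_2=c_2(m,k,M_0)\in(0,1)$ such that, whenever $\load(e,\gU)\le M_0$, some encoder $e'$ with $\|e'-e\|_\infty\le2$ is $c_2$-thick for $\gU$.
\end{lemma}

\begin{proof}
Take $\{1,\dots,M_0\}\times(\sZ/6\sZ)^m$ as a set of colors. Choose a vector $a_\kappa\in I^m$ for each color $\kappa$, so that any $m+1$ or fewer points $z_j+a_{\kappa_j}$, with $z_j\in\sZ^m$ and distinct $\kappa_j$, are affinely independent. This excludes only countably many null sets of choices.

By (S2) we can give each vertex a color $\kappa(v)=(i_v,\,z_v\bmod6)$ so that vertices with the same $z_v$ have different $i_v$. Set $\xi_v=a_{\kappa(v)}$ and $e'=e_\xi$.

Suppose that $\|e'(x)-e'(y)\|_\infty\le1$ and that no member of $\gU$ contains both $x$ and $y$. By (S3), $\sigma(x)$ and $\sigma(y)$ are disjoint, and the lattice points of their vertices are within $\ell_\infty$ distance $5$ of each other. So these vertices have distinct colors. There are at most $2k+2\le m+1$ of them, and hence $[\sigma(x)]$ and $[\sigma(y)]$ are disjoint. Up to integer translation, this pair of hulls belongs to a finite list determined by the $a_\kappa$. Any $c_2<1$ smaller than all the $\ell_\infty$ distances between pairs on the list will do.
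\end{proof}

\begin{proposition}[One Refinement]
\label{prop:step}
Let $\beta>1/(m-k)$. There is $c=c(m,k,\Delta,\beta)\in(0,1)$ such that, if $\gU$ has overlap $\Delta$ and $\load(e,\gU)\le M$, then some encoder within distance $3$ of $e$ is $cM^{-\beta}$-thick for $\gU$.
\end{proposition}

\begin{proof}
Take $e'$ and $\delta$ from Lemma~\ref{lem:spread}, apply Lemma~\ref{lem:separate} to $e'/\delta$, and multiply the result by $\delta$. The displacement is at most $2+2\delta\le3$, and the thickness is $c_2\delta=c_1c_2M^{-\beta}$.
\end{proof}

\subsection{From One Resolution to All of Them}

Proposition~\ref{prop:step} can be iterated along any sequence of covers that branches evenly.

\begin{definition}[Towers]
\label{def:tower}
Let $t>0$. The space $\gX$ \emph{has $t$-towers} if there is $\Delta\ge1$ such that for every $b>1$ there are covers $\gU_0,\gU_1,\dots$ and a constant $C$ satisfying, for all $j$:
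\begin{enumerate}[label=(T\arabic*)]
\item $\gU_j$ has overlap $\Delta$;
\item each member of $\gU_j$ meets at most $\Delta b$ members of $\gU_{j+1}$;
\item each member of $\gU_j$ has diameter at most $Cb^{-j/t}$.
\end{enumerate}
\end{definition}

It matters that $\Delta$ does not depend on $b$. A large $b$ then absorbs the constant lost at each refinement.

\begin{proposition}
\label{prop:iterate}
Suppose that $\gX$ has $t$-towers and $0<\alpha<(m-k)/t$. For every encoder $e_*$ and every $\eta>0$, there are an encoder $e$ with $\|e-e_*\|_\infty\le\eta$ and a constant $C$ such that
\begin{equation}
\label{eq:holder}
d(x,y)\le C\,\|e(x)-e(y)\|_\infty^{\alpha}\qquad\text{for all }x,y\in\gX .
\end{equation}
\end{proposition}

\begin{proof}
Choose $\beta>1/(m-k)$ with $\alpha\beta<1/t$. Let $\Delta$ and $c$ be as in Definition~\ref{def:tower} and Proposition~\ref{prop:step}. Put $\lambda=c(\Delta^2b)^{-\beta}/24<\frac12$, and fix $b$ so large that $\lambda^\alpha\ge b^{-1/t}$. Let $(\gU_j)$ be the corresponding covers.

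Apply Proposition~\ref{prop:step} to $6e_*/\eta$, with $M$ the number of members of $\gU_0$, and scale back. This gives an encoder $e_0$ within $\eta/2$ of $e_*$ that is $\rho_0$-thick for $\gU_0$, for some $\rho_0\in(0,\eta]$. Put $\rho_j=\lambda^j\rho_0$.

Suppose that $e_j$ is $\rho_j$-thick for $\gU_j$. If $x$ lies in the preimage of a cube $Q(w,1)$ under $24e_j/\rho_j$, then every other point of that preimage shares a member of $\gU_j$ with $x$. By (T1), the preimage is covered by at most $\Delta$ members of $\gU_j$. By (T2),
\[
\load(24e_j/\rho_j,\;\gU_{j+1})\le\Delta^2b .
\]
Applying Proposition~\ref{prop:step} and scaling back gives an encoder $e_{j+1}$ that is $\rho_{j+1}$-thick for $\gU_{j+1}$ and satisfies $\|e_{j+1}-e_j\|_\infty\le\rho_j/8$.

The $e_j$ converge uniformly to an encoder $e$ with $\|e-e_j\|_\infty\le\rho_j/4$. In particular $\|e-e_*\|_\infty\le\eta$. Let $h=\|e(x)-e(y)\|_\infty$. If $h\le\rho_j/2$, then $\|e_j(x)-e_j(y)\|_\infty\le\rho_j$, and (T3) gives
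\[
d(x,y)\le Cb^{-j/t}\le C\lambda^{\alpha j}.
\]
For $h=0$ this forces $x=y$. For $0<h\le\rho_0/2$, take the largest admissible $j$. Then $\lambda^j<2h/(\lambda\rho_0)$, which gives (\ref{eq:holder}). For $h>\rho_0/2$, (\ref{eq:holder}) holds because $\gX$ is bounded.
\end{proof}

\subsection{Euclidean Datasets Have Towers}

Covers by balls of equal radius may violate (T2). We use balls of equal \emph{mass} instead, so that a region that will be crowded at a fine resolution is subdivided in advance. Measuring size by a doubling measure in this way goes back to \citet{david1990}.

\begin{proposition}
\label{prop:tower}
A compact set $\gY\subset\sR^n$ has $t$-towers for every $t>\dimB\gY$.
\end{proposition}

\begin{proof}
Here $B(y,r)$ denotes a closed Euclidean ball. Choose $t'$ with $\dimB\gY<t'<t$, and put $\varepsilon=t-t'$. For $i\ge0$, let $P_i\subseteq\gY$ have at most $N(\gY,2^{-i})$ points and come within $2^{-i}$ of every point of $\gY$. The measure $\mu=\sum_i2^{-it'}\sum_{p\in P_i}\delta_p$ is finite, and $\mu(B(y,r))\ge(r/2)^{t'}$ for $y\in\gY$ and $r\le1$.

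Let $\omega$ be the measure with density $\|z\|^{\varepsilon-n}$. Up to constant factors, $\omega(B(z,r))$ equals $r^n(\|z\|+r)^{\varepsilon-n}$. So there is $A\ge1$ with $\omega(B(z,2r))\le A\,\omega(B(z,r))$ for all $z$ and $r$. The convolution $\nu=\mu*\omega$ is a mixture of translates of $\omega$ and obeys the same doubling inequality. Moreover, for some $c_0>0$,
\begin{equation}
\label{eq:mass}
\nu(B(y,r))\ge\mu(B(y,r/2))\,\omega(B(0,r/2))\ge c_0r^t\qquad(y\in\gY,\ r\le1).
\end{equation}

The function $r\mapsto\nu(B(y,r))$ increases continuously and strictly from $0$ to $\infty$. For $\tau>0$, define $R_\tau(y)$ by $\nu(B(y,R_\tau(y)))=\tau$. Inclusion of balls shows that $R_\tau$ is $1$-Lipschitz in $y$ and increasing in $\tau$.

Choose a maximal family of points $y_i\in\gY$ for which the balls $B(y_i,R_i/10)$ are disjoint, where $R_i=R_\tau(y_i)$. Each of these balls has mass at least $A^{-4}\tau$, and they lie in a bounded set, so the family is finite. By maximality, each $y\in\gY$ has an index $i$ with
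\[
\|y-y_i\|\le\tfrac1{10}\bigl(R_\tau(y)+R_i\bigr)\le\tfrac1{10}\bigl(2R_i+\|y-y_i\|\bigr).
\]
So the sets $\{y\in\gY:\|y-y_i\|<R_i/2\}$ form a cover $\gU^\tau$.

Let $\tau'\le\tau$. Suppose that the $i$th member of $\gU^\tau$ meets a member of $\gU^{\tau'}$ with center $y'$, and put $R'=R_{\tau'}(y')$. Then $\|y_i-y'\|\le(R_i+R')/2$ and $R'\le R_\tau(y')\le R_i+\|y_i-y'\|$. It follows that $R'\le3R_i$ and $B(y',R'/10)\subseteq B(y_i,4R_i)$. The small balls are disjoint with mass at least $A^{-4}\tau'$, and the large one has mass at most $A^2\tau$. So there are at most $A^6\tau/\tau'$ such members.

Take $\Delta=A^6$ and $\gU_j=\gU^{\tau_j}$ with $\tau_j=\frac12c_0b^{-j}$. The last paragraph gives (T1) and (T2). By (\ref{eq:mass}) we have $R_{\tau_j}\le b^{-j/t}$ on $\gY$, which gives (T3).
\end{proof}

Propositions~\ref{prop:iterate} and~\ref{prop:tower} prove the embedding theorem for Euclidean datasets. The ambient dimension $n$ affects the constants, but not the exponent.

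\section{Generalization to Metric Spaces and Smooth Decoders}
\label{sec:general}

The Generalized Least Volume problem of \citet{chen2024lva} allows any metric on the data. To cover it, we first move the data into some large Euclidean space with an arbitrarily small loss of exponent.

\subsection{Reduction to Euclidean Data}

The next lemma is auxiliary. It combines the Borel--Cantelli argument of \citet{hunt1999} with randomly shifted distance functions, as used for graph partitioning by \citet{miller2013}. See \citet{margaris2019} for a related statement with a smaller range of exponents.

\begin{lemma}
\label{lem:euclid}
Let $\gX$ be a compact metric space with $\dimB\gX<\infty$, and let $\theta>1$. There are $n$, $c>0$ and a Lipschitz map $F:\gX\to\sR^n$ with $\|F(x)-F(y)\|_\infty\ge c\,d(x,y)^\theta$ for all $x,y$.
\end{lemma}

\begin{proof}
Fix $t>\dimB\gX$. For $j\ge1$ put $r_j=2^{-j}$ and take an $r_j$-net $P_j$ with $O(r_j^{-t})$ points. Let $G_{j,p}$, for $p\in P_j$, be independent Gumbel variables, with distribution function $\exp(-\exp(-u))$. Define
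\[
u_j(x)=\max_{p\in P_j}\bigl(j^{-2}r_jG_{j,p}-d(x,p)\bigr),\qquad f=\sum_{j\ge1}j^{-2}u_j .
\]
Let $\Omega_j$ be the event that $|G_{j,p}|\le j^2$ for all $p\in P_j$. Its complement has probability $O(r_j^{-t}\exp(-j^2))$, which is summable. On $\Omega_j$ we have $|u_j|\le2r_j$, and $u_j(x)$ equals the maximum $\tilde u_j(x)$ taken over only those $p$ with $d(x,p)\le3r_j$. Each $u_j$ is $1$-Lipschitz, so almost surely $f$ is well defined and $2$-Lipschitz.

A maximum of independent translates of Gumbel variables is again a translate of a Gumbel variable, and its density is at most $1$. Thus $j^{-2}\tilde u_j(x)$ has density at most $j^4/r_j$. If $d(x,y)>6r_j$, this variable is independent of $\tilde u_j(y)$ and the $u_i$ with $i\ne j$, taken together. Hence
\begin{equation}
\label{eq:anti}
\sP\bigl(\Omega_j\cap\{|f(x)-f(y)|\le h\}\bigr)\le2hj^4/r_j\qquad\text{when }d(x,y)>6r_j .
\end{equation}

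Let $F$ consist of $n$ independent copies of $f$, where $n(\theta-1)>2\theta t$. Take an $r_j^\theta$-net with $O(r_j^{-\theta t})$ points. Consider the event that all $n$ copies of $\Omega_j$ hold and that two points of this net, more than $6r_j$ apart, have images within $5r_j^\theta$. By (\ref{eq:anti}) its probability is
\[
O\bigl(r_j^{-2\theta t}\,(10j^4r_j^{\theta-1})^n\bigr),
\]
which is summable. By the Borel--Cantelli lemma and the Lipschitz bound, there is almost surely a $j_0$ such that
\[
j\ge j_0\ \text{ and }\ d(x,y)>8r_j\quad\Longrightarrow\quad\|F(x)-F(y)\|_\infty\ge r_j^\theta .
\]
For $x\ne y$ take the least such $j$. Either $j=j_0$ or $r_j\ge d(x,y)/16$. Since $\gX$ is bounded, the lemma follows.
\end{proof}

\subsection{The Embedding Theorem}

\begin{theorem}[Embedding with Lipschitz or H\"older Inverse]
\label{thm:main}
Let $\gX$ be a compact metric space with $\dim\gX\le k$ and $\dimB\gX\le s<\infty$. Let $m\ge2k+1$, and let $\alpha>0$ satisfy
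\[
m>k+\alpha s .
\]
Then every continuous map $\gX\to\sR^m$ is a uniform limit of topological embeddings $e$, each satisfying $d(x,y)\le C_e\|e(x)-e(y)\|^\alpha$ for all $x,y\in\gX$.
\end{theorem}

\begin{proof}
Choose $t>s$ and $\theta>1$ with $\alpha\theta t<m-k$, and take $F$ from Lemma~\ref{lem:euclid}. Since $F$ is Lipschitz, $\dimB F(\gX)\le s$, so $F(\gX)$ has $t$-towers by Proposition~\ref{prop:tower}. Pulling the covers back by the homeomorphism $F:\gX\to F(\gX)$ preserves (T1) and (T2), and gives diameters $O(b^{-j/(\theta t)})$. So $\gX$ has $\theta t$-towers, and Proposition~\ref{prop:iterate} applies. Inequality (\ref{eq:holder}) makes $e$ injective, and hence an embedding.
\end{proof}

\begin{corollary}[Exact Autoencoders]
\label{cor:decoder}
Let $\gX$ be a dataset with $k=\dim\gX$ and $s=\dimB\gX<\infty$. If $m\ge2k+1$ and $m>k+\alpha s$, then $\gX$ has an exact autoencoder of latent dimension $m$ with decoder of class $\Lip(\alpha)$. Moreover,
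\[
s\le\dimLV\gX\le k+\lfloor s\rfloor+1 .
\]
\end{corollary}

\begin{proof}
Take $e$ from Theorem~\ref{thm:main}. We use the following case of Whitney's extension theorem \citep[Chapter~VI, Theorem~4]{stein1970}, in which all prescribed derivatives are zero. A map $g_0$ on a compact subset of $\sR^m$ with $\|g_0(z)-g_0(w)\|\le C\|z-w\|^\alpha$ extends to a map of class $\Lip(\alpha)$ on $\sR^m$, and the extension is globally Lipschitz when $\alpha=1$. The extension is given by a linear formula, and the proof is unchanged for values in a Banach space. Apply this to $g_0=e^{-1}$.

For the upper bound take $\alpha=1$ and $m=k+\lfloor s\rfloor+1$, which is at least $2k+1$ because $s\ge k$. The lower bound is in Proposition~\ref{prop:lv}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:decoder} covers labeled data. For a continuous label function, the labeled problem of \citet{chen2024lva} is the LV problem of its graph. Labels therefore leave $k$ unchanged and replace $s$ by the box dimension of the graph. The corollary also covers attractors of dissipative partial differential equations whenever they have finite box dimension \citep{robinson2011}. For these, a \emph{linear} encoder with a Lipschitz decoder may fail to exist in every finite dimension \citep{eden2013}.
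\end{remark}

\section{Sharpness of the Threshold}
\label{sec:sharp}

One might hope that the term $k$ is needed only for topologically complicated data. We now show that it is needed for a ball. Fix $k\ge1$. For integers $D>k$ and $S\ge1$, let $K(D,S)$ be the set of points of $[0,S]^D$ with at most $k$ non-integer coordinates. This is the $k$-skeleton of a grid, the complex used for lower bounds by \citet{gromov2012}. We replace it by a map from a $k$-cube that traces every possible way of evading a decoder.

\subsection{A Cube That Evades Every Small Decoder}

Divide $I^k$ into $L^k$ closed \emph{cells} of side $1/L$, and triangulate each cell in the standard way into $k!$ simplices. A \emph{lattice map} is a map $\phi:I^k\to[0,S]^D$ that is affine on each simplex and sends vertices to integer points. For fixed $D,S,L$ there are finitely many lattice maps.

\begin{lemma}[Evasion]
\label{lem:evade}
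There is $c_D=c_D(k)>0$ such that the following holds for all $S$ and $L$. Suppose each cell $\tau$ is assigned a set $F_\tau\subset\sR^D$ with $N(F_\tau,1)\le c_DS^{D-k}$. Then some lattice map $\phi$ satisfies $\|\phi(u)-y\|_\infty>5$ for every cell $\tau$, every $u\in\tau$ and every $y\in F_\tau$.
\end{lemma}

\begin{proof}
Cover each $F_\tau$ by at most $c_DS^{D-k}$ cubes $Q(w,1)$. Send the vertices to independent uniform points of $[0,S]^D$ and extend affinely. Call a $k$-simplex of $\tau$ bad if its image meets $Q(w,7)$ for one of the centers $w$ chosen for $F_\tau$. By Lemma~\ref{lem:simplex}, rescaled by $S$, this has probability at most $c_DC_07^{D-k}$.

A $k$-simplex shares a vertex with at most $3^kk!$ of the $k$-simplices. So for small $c_D$, Lemma~\ref{lem:lll} gives an outcome with no bad simplex. Rounding the vertices to integer points moves the map by at most $1$.
\end{proof}

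\begin{lemma}[Universal Block]
\label{lem:block}
For all $D,S,L$ there is a $C^\infty$ map $\Phi=\Phi_{D,S,L}:\sR^k\to\sR^D$, with image in $K(D,S)$ and compact support in the interior of $I^k$, with the following property. For every lattice map $\phi$ there is an affine map $a_\phi:I^k\to I^k$ with $\|\Phi\circ a_\phi-\phi\|_\infty\le3$.
\end{lemma}

\begin{proof}
Choose homotheties $a_\phi$ whose images are disjoint and lie in the interior of $I^k$. Define $\Phi_0=\phi\circ a_\phi^{-1}$ on these images, and $\Phi_0=0$ outside a smaller concentric cube that contains them in its interior. Extending and truncating each coordinate makes $\Phi_0$ a Lipschitz map $\sR^k\to[0,S]^D$.

For $i=D,D-1,\dots,k+1$ in turn, choose a point off the current image in each open $i$-face of the grid, and project radially from it to the boundary of that face. Such points exist because the current map is Lipschitz and $i>k$. The projection is Lipschitz on the compact image, so the process continues. It ends with a map $\Phi_1$ into $K(D,S)$ that satisfies $\|\Phi_1-\Phi_0\|_\infty\le1$ and vanishes wherever $\Phi_0$ does.

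Mollify $\Phi_1$ to a smooth map $\Phi_2:\sR^k\to[0,S]^D$, still compactly supported in the interior of $I^k$, with $\|\Phi_2-\Phi_1\|_\infty\le\frac14$. Let $\chi:\sR\to\sR$ be smooth and nondecreasing, and equal to $i$ on $[i-\frac14,i+\frac14]$ for every integer $i$. Apply $\chi$ to each coordinate of $\Phi_2$ to obtain $\Phi$. Every integer coordinate of $\Phi_1(u)$ is restored in $\Phi(u)$, so $\Phi$ maps into $K(D,S)$. Finally, $\|\Phi-\Phi_0\|_\infty\le1+\frac14+1\le3$.
\end{proof}

\begin{proposition}[Some Latent Column Is Crowded]
\label{prop:column}
Let $m\ge k$, let $e:I^k\to I^m$ be continuous, and let $g:I^m\to\sR^D$ be any map with $\|g\circ e-\Phi_{D,S,L}\|_\infty\le1$ on $I^k$. Then for some cell $\tau$, the set
\[
F_\tau=g(\tau\times I^{m-k})\cap[-1,S+1]^D
\]
satisfies $N(F_\tau,1)>c_DS^{D-k}$.
\end{proposition}

\begin{proof}
Otherwise Lemma~\ref{lem:evade} gives a lattice map $\phi$ evading the sets $F_\tau$. Let $\pi:I^m\to I^k$ be the projection to the first $k$ coordinates. By Brouwer's theorem, $\pi\circ e\circ a_\phi:I^k\to I^k$ has a fixed point $u$. Let $\tau$ be a cell containing $u$, so that $e(a_\phi(u))\in\tau\times I^{m-k}$. The point $y=g(e(a_\phi(u)))$ is within $1$ of $\Phi(a_\phi(u))\in[0,S]^D$. Hence $y\in F_\tau$ and $\|y-\phi(u)\|_\infty\le1+3$, which contradicts the choice of $\phi$.
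\end{proof}

\subsection{A Ball Can Require All $k+\lfloor s\rfloor+1$ Dimensions}

We shall assemble infinitely many shrunken blocks. Two elementary covering estimates control the result.

\begin{lemma}
\label{lem:cover}
There is $\Gamma_D=\Gamma_D(k)\ge1$ such that the following hold for all integers $S\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $S^D=r^{-t}$ with $k\le t\le D$, then $N(rK(D,S),\rho/2)\le\Gamma_D\,\rho^{-t}$ for $0<\rho\le1$.
\item If $E\subseteq[-1,S+1]^D$ lies within distance $A\ge1$ of an affine subspace of dimension at most $J$, then $N(E,1)\le\Gamma_DA^DS^J$.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants depend only on $k$ and $D$.

(i) The set is a union of $O(S^D)$ cubes of dimension $k$ and side $r$. For $\rho\le r$ the covering number is therefore $O(r^{-t}(r/\rho)^k)=O(\rho^{-t})$. For $\rho\ge r$, covering all of $[0,rS]^D$ gives $O(1+r^{-t}(r/\rho)^D)=O(\rho^{-t})$.

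(ii) The orthogonal projection of $E$ to the subspace has diameter $O(S)$, so it is covered by $O(S^J)$ sets of diameter $1$. The part of $E$ over each of them has diameter at most $3A$, and is covered by $O(A^D)$ sets of diameter $1$.
\end{proof}

\begin{theorem}[Extremal Balls]
\label{thm:sharp}
Let $k\ge1$ be an integer and let $s\ge k$. Consider either of the cases
\begin{enumerate}[label=(\alph*)]
\item $Y=\ell_2$ and $s_*=s$;
\item $Y=\sR^D$ with $D>s$, and $s_*=s(1-k/D)$.
\end{enumerate}
There is a continuous map $f$ from the closed unit ball $B^k\subset\sR^k$ to $Y$, of class $C^\infty$ away from the origin, whose graph $\gX\subset\sR^k\times Y$ has the following properties. First, $\dimB\gX\le s$. Second, suppose that $\gX$ has an exact autoencoder of latent dimension $m$ with decoder of class $\Lip(\alpha)$, where $\alpha>0$ in case (a) and $0<\alpha\le1$ in case (b). Then
\[
m>k+\alpha s_* .
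\]
\end{theorem}

\begin{proof}
\emph{Construction.} Put $s_n=s+1/n$. Put $D_n=n^2$ in case (a) and $D_n=D$ in case (b), and regard $\sR^{D_n}$ as a coordinate subspace of $Y$. We use only those $n$ with $D_n>s_n$. For an integer $S_n$, define
\[
r_n=S_n^{-D_n/s_n},\qquad\delta_n=\sqrt{D_n}\,r_nS_n,\qquad L_n=\lceil r_n^{-n}\rceil,\qquad\Phi_n=\Phi_{D_n,S_n,L_n}.
\]
Both $r_n$ and $\delta_n$ tend to $0$ as $S_n\to\infty$. Fix $S_n$ so large that
\begin{equation}
\label{eq:choice}
2\delta_n\le(2\Gamma_{D_n})^{-n}\qquad\text{and}\qquad c_{D_n}\,r_n^{-1/n^2}\ge n^{D_n+1}\,\Gamma_{D_n}.
\end{equation}
Let $p_n=(2^{-n},0,\dots,0)\in\sR^k$. For $0<\eta_n\le1$, put
\[
\psi_n(u)=\bigl(p_n+\eta_nu,\;r_n\Phi_n(u)\bigr),\qquad\gX_n=\psi_n(I^k).
\]
The Lipschitz constant of $\psi_n$ is bounded independently of $\eta_n$. So there is $\Lambda_n$, independent of $\eta_n$, with
\begin{equation}
\label{eq:lipcover}
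N(\gX_n,\rho)\le\Lambda_n\rho^{-k}\qquad(0<\rho\le1).
\end{equation}
Fix $\eta_n$ with $2\sqrt k\,\eta_n\le\min(\delta_n,\Lambda_n^{-n})$. Since $\delta_n\le2^{-n}$, the cubes $p_n+\eta_nI^k$ are disjoint, lie in $B^k$, and accumulate only at the origin. Define
\[
f(z)=\sum_nr_n\,\Phi_n\bigl((z-p_n)/\eta_n\bigr).
\]
The $n$th term is supported in the $n$th cube and has norm at most $\delta_n$. So $f$ is continuous, and smooth away from the origin. Its graph $\gX$ contains every $\gX_n$, and the rest of it lies in $B^k\times\{0\}$.

\emph{Box dimension.} We claim that
\begin{equation}
\label{eq:blockcover}
N(\gX_n,\rho)\le\rho^{-s-2/n}\qquad(0<\rho\le1).
\end{equation}
For $\rho\le2\sqrt k\,\eta_n$ this follows from (\ref{eq:lipcover}), because then $\Lambda_n\le\rho^{-1/n}$. For $2\sqrt k\,\eta_n\le\rho\le2\delta_n$, the $n$th cube has diameter at most $\rho/2$. Lemma~\ref{lem:cover}(i) and (\ref{eq:choice}) then give $N(\gX_n,\rho)\le\Gamma_{D_n}\rho^{-s_n}\le\rho^{-s-2/n}$. For $\rho\ge2\delta_n$ one set suffices. This proves the claim.

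Given $\rho$, the blocks with $\delta_n\le\rho$ lie within $\rho$ of $B^k\times\{0\}$. Together with that ball, they are covered by $O(\rho^{-k})$ sets of diameter $3\rho$. At most $\log_2(1/\rho)$ blocks remain. Given $\varepsilon>0$, use (\ref{eq:lipcover}) for the finitely many with $2/n>\varepsilon$, and (\ref{eq:blockcover}) for the others. This gives $N(\gX,3\rho)=O(\rho^{-s-\varepsilon}\log(1/\rho))$ as $\rho\to0$. Hence $\dimB\gX\le s$.

\emph{Obstruction.} We prove a statement that tolerates some reconstruction error.
\begin{quote}
$(\ast)$ Fix $m\ge k$ and $\alpha>0$ with $m-k\le\alpha s_*$. Fix $A\ge1$ and an integer $J\ge0$, with $J=0$ in case (b). For all large $n$, there is no pair consisting of a continuous $e:\gX\to I^m$ and a map $g:I^m\to\sR^k\times Y$ such that $\|g(e(x))-x\|\le r_n$ on $\gX$, and such that $g$ maps every axis-parallel box with sides at most $r_n^{1/\alpha}$ to within $Ar_n$ of an affine subspace of dimension at most $J$.
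\end{quote}
Suppose there is such a pair, and drop the index $n$ from $D_n,S_n,L_n,r_n$. Let $\tilde g$ be $r^{-1}g$ followed by the orthogonal projection to $\sR^D\subseteq Y$. The pair $(e\circ\psi_n,\tilde g)$ satisfies the hypothesis of Proposition~\ref{prop:column}. Let $F_\tau$ be the sets defined there.

Put $\rho=r^{1/\alpha}$. If $n\ge1/\alpha$, then $1/L\le\rho$. So each column $\tau\times I^{m-k}$ is a union of at most $(2/\rho)^{m-k}\le2^mr^{-s_*}$ boxes with sides at most $\rho$. By Lemma~\ref{lem:cover}(ii),
\begin{equation}
\label{eq:few}
N(F_\tau,1)\le2^mA^D\,\Gamma_D\,r^{-s_*}S^J\qquad\text{for every cell }\tau .
\end{equation}
On the other hand, for large $n$ we have
\[
s_n\Bigl(1-\frac{k+J}{D}\Bigr)\ge s_*+\frac1{n^2}.
\]
Indeed, the left side is $s+1/n-O(n^{-2})$ in case (a), and $s_*+(1-k/D)/n$ in case (b). Since $S^D=r^{-s_n}$, this and (\ref{eq:choice}) give
\begin{equation}
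\label{eq:many}
c_DS^{D-k}=c_D\,r^{-s_n(1-(k+J)/D)}S^J\ge n^{D+1}\,\Gamma_D\,r^{-s_*}S^J .
\end{equation}
Once $n\ge\max(A,2^m)$, inequalities (\ref{eq:few}) and (\ref{eq:many}) contradict Proposition~\ref{prop:column}. This proves $(\ast)$.

\emph{Conclusion.} Let $(e,g)$ be an exact autoencoder with $g$ of class $\Lip(\alpha)$, where $\ell<\alpha\le\ell+1$. Then $m\ge k$, since $e$ embeds a $k$-ball. After an affine change of latent coordinates, $e(\gX)\subseteq I^m$. By Taylor's theorem there is $A\ge1$ such that, on every box in $I^m$ with sides at most $\rho$, $g$ is within $A\rho^\alpha$ of a polynomial of degree at most $\ell$. The image of that polynomial lies in an affine subspace of dimension at most $J=\binom{m+\ell}{\ell}-1$, and $J=0$ when $\alpha\le1$. So $(\ast)$ rules out $m-k\le\alpha s_*$.
\end{proof}

\begin{corollary}[Worst-Case Least Volume Dimension]
\label{cor:worst}
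The datasets of Theorem~\ref{thm:sharp} have topological and embedding dimension $k$.
\begin{enumerate}[label=(\alph*)]
\item In Hilbert space, $\dimB\gX=s$ and $\dimLV\gX=k+\lfloor s\rfloor+1$. For every $m\ge2k+1$, an exact autoencoder with decoder of class $\Lip(\alpha)$ exists if and only if $\alpha<(m-k)/s$.
\item In $\sR^{k+D}$, we have $k+s-ks/D<\dimLV\gX\le k+\lfloor s\rfloor+1$. The upper bound is attained if $s$ is not an integer and $D\ge ks/(s-\lfloor s\rfloor)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The graph of $f$ is homeomorphic to $B^k$. The bounds follow from Corollary~\ref{cor:decoder} and Theorem~\ref{thm:sharp}. In (a), if $\dimB\gX<s$, then Corollary~\ref{cor:decoder} would give a decoder with $m=2k+1$ and $\alpha=(m-k)/s$, which Theorem~\ref{thm:sharp} forbids. In (b), the condition on $D$ says that $s-ks/D\ge\lfloor s\rfloor$.
\end{proof}

\begin{remark}
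These datasets are unions of a smooth submanifold with boundary and one point, so they satisfy the manifold hypothesis of \citet{chen2024lva}. They even have a linear exact encoder into $\sR^k$, namely the projection of the graph. Taking $(k,s,D)=(2,2,4)$ gives the disc in $\sR^6$ from the introduction. Taking $(k,s,D)=(1,\frac32,3)$ gives an arc in $\sR^4$ of box dimension less than $2$ that needs exactly three latent coordinates. The examples can also be read as labeled data: the samples fill a round ball, and the continuous label $f$ alone forces the extra dimensions.
\end{remark}

\subsection{What Happens Below the Threshold?}

With too few latent coordinates, the error can still be reduced by enlarging the latent set. For a dataset in a Hilbert space $X$, let
\[
E_m(\gX;R)=\inf_{e,g}\ \sup_{x\in\gX}\|g(e(x))-x\|,
\]
where $e:\gX\to[0,R]^m$ is continuous and $g:\sR^m\to X$ is $1$-Lipschitz.

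\begin{theorem}[Error Versus Latent Size]
\label{thm:rate}
Let $k\ge1$ and $2k+1\le m<k+s$, and put $p=(m-k)/(k+s-m)$. Every dataset in a Hilbert space with $\dim\gX\le k$ and $\dimB\gX\le s$ satisfies
\[
E_m(\gX;R)\le R^{-p+o(1)}\qquad(R\to\infty).
\]
The ball of Theorem~\ref{thm:sharp}(a) satisfies $E_m(\gX;R)\ge R^{-p}$ along a sequence $R\to\infty$.
\end{theorem}

\begin{proof}
Let $0<\alpha<(m-k)/s$, so that $\alpha<1$. Theorem~\ref{thm:main} gives an embedding $e:\gX\to I^m$ with $\|x-y\|\le C\|e(x)-e(y)\|^\alpha$. On a maximal $h$-separated subset of $e(\gX)$, the map $e^{-1}$ is $R$-Lipschitz with $R=Ch^{\alpha-1}$. Extend it to $\sR^m$ with the same constant by Kirszbraun's theorem. The reconstruction error is at most $Ch^\alpha+Rh=2Ch^\alpha$. Scaling the latent space by $R$ gives $E_m(\gX;R)=O(R^{-\alpha/(1-\alpha)})$. The exponent $\alpha/(1-\alpha)$ tends to $p$ as $\alpha\to(m-k)/s$.

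For the lower bound, put $\alpha=(m-k)/s$ and $R_n=r_n^{-1/p}=r_n^{1-1/\alpha}$. Suppose that $E_m(\gX;R_n)<r_n$. Rescaling gives a continuous $e:\gX\to I^m$ and an $R_n$-Lipschitz $g$ with error at most $r_n$. This $g$ maps boxes with sides at most $r_n^{1/\alpha}$ to sets of diameter at most $\sqrt m\,r_n$. For large $n$ this contradicts $(\ast)$ with $A=\sqrt m$ and $J=0$. So $E_m(\gX;R_n)\ge r_n=R_n^{-p}$.
\end{proof}

\section{Related Works}
\label{sec:related}

Table~\ref{tab:compare} places our threshold among the classical ones. The Menger--N\"obeling bound has been used to size autoencoders in model reduction \citep{franco2023}, but it gives no regularity for the decoder. The line of work begun by \citet{mane1981} keeps the encoder linear or Lipschitz and obtains a H\"older inverse with exponent below one \citep{foias1996,hunt1999,margaris2019}. Composing such a map with a snowflake embedding \citep{assouad1983} already shows that $\dimLV\gX$ is finite when $s$ is, at the price of a further increase in dimension. Our bound never exceeds Ma\~n\'e's, because $k\le s$. More recently, \citet{kovalev2026} studied how far bi-H\"older maps can lower Hausdorff dimension, without prescribing their exponents.

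\begin{table}[hbt!]
\caption{Latent Dimensions Sufficient for Exact Reconstruction in Hilbert Space}
\label{tab:compare}
\centering
\small
\begin{tabular}{l|ccc}
\toprule
Result & Encoder & Decoder & Latent dimension\\
\midrule
Menger--N\"obeling & continuous & continuous & $m>2k$\\
Ma\~n\'e, Foias--Olson, Hunt--Kaloshin & linear & H\"older & $m>2s$\\
Balka--Keleti & arbitrary & Lipschitz & $m>s$\\
This paper & continuous & Lipschitz & $m>k+s$\\
\bottomrule
\end{tabular}
\end{table}

The closest statement to ours is that of \citet[Theorem~4.3]{balka2024}. It implies that $\gX$ is an $\alpha$-H\"older image of a compact subset of $I^m$ whenever $m>\alpha s$. Theorems~\ref{thm:main} and~\ref{thm:sharp} show that, for $m\ge2k+1$, asking for a continuous right inverse replaces $m$ by $m-k$.

The closest method is that of \citet{gromov2012}, which extends \citet{kolmogorov1967}. They embed a bounded-degree $k$-complex with $N$ vertices, with unit thickness, in a ball of radius $N^{1/(m-k)+o(1)}$, and they show that grid skeleta nearly require this radius. We owe to them the exponent $1/(m-k)$, the two-stage perturbation and the use of grids; see also \citet{portnoy2023} for an adaptation of their construction. The local lemma is likewise an established tool for low-dimensional embeddings \citep{naor2012}. What we add is the passage from finite complexes to arbitrary compact spaces at all resolutions at once, and the fixed point argument that moves the lower bound from skeleta to balls. The random simplices in Lemma~\ref{lem:evade} play a role similar to the random cones of \citet{gromov2010}.

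Other works relax exact reconstruction. \citet{kvalheim2024} show that $k$ latent coordinates suffice to approximate a $k$-manifold outside a set of small measure. Analog compression studies regular decoders that may fail with small probability \citep{wu2010,gutman2020}. In approximation theory, stable widths constrain both maps to be Lipschitz \citep{cohen2022}, whereas Lipschitz widths constrain only the decoder \citep{petrova2023}. The quantity $E_m$ of Theorem~\ref{thm:rate} imposes an intermediate requirement.

\section{Conclusion}
\label{sec:conclusion}

We have determined the worst-case value of the latent dimension selected by Least Volume, in terms of the topological dimension $k$ and the box dimension $s$ of the data. The main findings are these:
\begin{itemize}
\item A continuous encoder and a Lipschitz decoder can reconstruct any compact dataset from $k+\lfloor s\rfloor+1$ coordinates, whatever the ambient dimension.
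\item No smaller bound in terms of $k$ and $s$ is possible, even for datasets of embedding dimension $k$. A latent dimension above the intrinsic one therefore does not by itself certify complicated topology.
\item For $m\ge2k+1$, the single ratio $(m-k)/s$ governs both the smoothness of the decoder above the threshold and the decay of the error below it.
\end{itemize}

The results have the following limitations.
\begin{itemize}
\item \textit{They concern existence, not training.} Our encoder has no prescribed modulus of continuity, and we do not bound the size of a network that approximates it.
\item \textit{The lower bounds concern exact or uniform reconstruction.} A loss that tolerates positive mean error may ignore the small blocks of our examples. The singular point also matters, since a compact smooth manifold has Least Volume dimension at most its smooth embedding dimension.
\item \textit{The ambient dimension may give a small saving.} In $\sR^{k+D}$ our lower threshold is $k+s-ks/D$ and our upper threshold is $k+s$. We have not determined the exact worst case for every fixed ambient dimension.
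\end{itemize}

\end{document}
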